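\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\cS{\mathcal S}
\def\cB{\mathcal B}
\def\cE{\mathcal E}
\def\PS{\mathcal P_{\mathcal S}}
\def\tH{\tilde H}
\def\tl{\tilde\lambda}

\begin{document}
\title{The Number of Projections Needed to Minimize a Convex Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a known convex quadratic over a closed convex set that is accessed through Euclidean projections. For each Hessian of order at least three and condition number at least two, singular or not, and for each accuracy, we determine up to absolute constants how many projections the best deterministic method needs on the worst set. The answer is an explicit sum over the eigenvalues. It is attained by a method that combines projected gradient steps, and it can be polynomially smaller than the bounds of accelerated methods. The lower bound holds for arbitrary queries and in the dimension of the given Hessian. Together, the bounds show which spectral advantages of conjugate gradients survive constraints: outlying and decaying eigenvalues can be exploited, whereas large, well separated clusters cannot.
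\end{abstract}

\section{Introduction}
This paper is concerned with the problem
\begin{equation}\label{prob}
\min\ f(x)=\tfrac12x^THx-b^Tx\quad\text{s.t. }x\in\cS,
\end{equation}
where $H$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and the closed convex set $\cS\subseteq\R^n$ is accessed through its Euclidean projection $\PS$. Besides covering constrained least squares, \eqref{prob} is the subproblem of projected Newton and variable metric methods \cite{LP,BMR}.

Given a point within distance $R$ of a solution, accelerated projected gradient methods reach the error $\eps R^2$ with $\mathcal O(\sqrt{\lambda_1/\eps})$ projections. If $\lambda_n>0$, they need $\mathcal O(\sqrt{\lambda_1/\lambda_n}\,\log(\lambda_1/\eps))$ projections \cite{Nes,BT}, and methods with an exactly optimal rate for general smooth objectives are now available \cite{UTDT}. Splitting methods, which solve linear systems with $H$, have the same dependence on $\lambda_1/\lambda_n$ \cite{GB}. These bounds involve only the two extreme eigenvalues. Without constraints, momentum achieves much more: conjugate gradients benefit from outliers, from clusters and from decay of the spectrum \cite{AL}.

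Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa \cite{LLLSS} recently carried the two-dimensional search behind conjugate gradients over to convex sets. They minimize a quadratic model over the triangle with vertices
\[
x_k,\qquad \PS[x_k-\eta_k\nabla f(x_k)],\qquad \PS[x_k+(x_k-x_{k-1})].
\]
They prove an $\mathcal O(\eps^{-2})$ stationarity bound for nonconvex objectives. Their experiments suggest that past information is as useful with constraints as without, and that projections are a substantial part of the cost. The triangle costs two projections. How many projections must be combined to minimize a given model over all of $\cS$, and which features of the model decide that number?

We answer this question for deterministic methods. If $n\ge3$ and $\lambda_1\ge2\lambda_n$, the least number of projections that guarantees the error $\eps R^2$ on every convex set is
\begin{equation}\label{main}
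N(H,\eps)\ \asymp\ 1+\sum_{k:\ \lambda_k>k^2\lambda_{n+1-k}}\log_+\frac{\lambda_k}{k^2\eps}.
\end{equation}
Here $\log_+t=\log\max\{1,t\}$, and $\asymp$ hides only absolute constants. In particular, for $H\succ0$ and high accuracy, the optimal number of projections per digit is of order
\[
\min_k\Big\{k+\sqrt{\lambda_k/\lambda_{n+1-k}}\Big\}.
\]
For every $H$, moreover, $\mathcal O(1+(\operatorname{tr}H/\eps)^{1/3})$ projections suffice.

The closest earlier work is the following. When $H$ is a rank-$r$ modification of a multiple of the identity, Becker, Fadili and Ochs \cite{BFO} reduce \eqref{prob} to an equation in $r$ unknowns. Using such a reduction inside an accelerated method multiplies the cost of the outliers by that of the remaining spectrum, whereas in \eqref{main} the two costs add. Gradient complexity bounds that depend on the spectrum are given in \cite{LZXYF}, and cutting-plane bounds that adapt to the dimension in \cite{Gla,AllDim}. Lower bounds for proximal oracles appear in \cite{WS}. Hamaguchi, Marumo and Takeda \cite{HMT} count projections for a known objective, as we do, and prove an $\Omega(\eps^{-2})$ bound in the nonconvex case. These lower bounds choose the objective and let the dimension depend on the accuracy. Kuruzov, Dorofeev and Gasnikov \cite{KDG} work in fixed dimension and show that the two-dimensional search does not accelerate on nonquadratic functions; their bounds concern methods with a prescribed memory. We know of no earlier matching bounds on projections for a prescribed Hessian.

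Section~\ref{sec:model} fixes the model. Section~\ref{sec:cert} builds an accuracy certificate from projected gradient steps, and Section~\ref{sec:alg} uses it to define and analyze the optimal method. The lower bound is proved in Section~\ref{sec:low}. Section~\ref{sec:main} states the main theorem and its consequences, and Section~\ref{sec:conc} concludes.

\section{Projection complexity}\label{sec:model}
We work under the following assumption.

\begin{assumption}\label{ass}
The set $\cS$ is closed and convex, and problem \eqref{prob} has a solution $x^*$ with $\|x^*-x_0\|\le R$, where $x_0\in\R^n$ and $R>0$ are given.
\end{assumption}

\begin{definition}
A \emph{method with $N$ projections} receives $H,b,x_0,R$ and $\eps>0$. It chooses points $z_1,\dots,z_N$ in turn, observing $\PS[z_i]$ after each choice, and returns a point $\bar x$. Each choice is an arbitrary deterministic function of the input and the earlier observations. We denote by $N(H,\eps)$ the least $N$ for which some method guarantees
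\[
\bar x\in\cS,\qquad f(\bar x)-f(x^*)\le\eps R^2
\]
for all $b,x_0,R,\cS$ satisfying Assumption~\ref{ass}.
\end{definition}

Since $\cS$ may be any singleton near $x_0$, we have $N(H,\eps)\ge1$. Promising $x_0\in\cS$ would save at most one projection, because $x_0$ can be replaced by $\PS[x_0]$. After a translation, a rotation and a scaling, we assume that $x_0=0$, $R=1$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

The inequality $\lambda_k\le k^2\lambda_{n+1-k}$ holds for $k\ge(n+1)/2$, and once it holds it remains true as $k$ increases. We set
\[
K=\min\{k\ge1:\lambda_k\le k^2\lambda_{n+1-k}\},\qquad
\varphi_k=\log_+\frac{\lambda_k}{k^2\eps},\qquad
\Phi=1+\sum_{k<K}\varphi_k .
\]
Thus $K-1\le n/2$, the sequence $\{\varphi_k\}$ is nonincreasing, and $\Phi$ is the right-hand side of \eqref{main}.

Recall that a point $p\in\cS$ equals $\PS[z]$ if and only if
\begin{equation}\label{proj}
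(z-p)^T(q-p)\le0\qquad\forall q\in\cS .
\end{equation}
We also need three facts from probability.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/\mathrm e$.
\item[(b)] If $(W_1,\dots,W_M)$ is a centered Gaussian vector and $\beta_i>0$, then $\Pr(|W_i|\le\beta_i\ \forall i)\ge\prod_i\Pr(|W_i|\le\beta_i)$.
\item[(c)] Let $Y\sim\mathcal N(c,\Sigma)$ and $Z\sim\mathcal N(0,\Sigma')$, with $0\prec\Sigma'\preceq\Sigma$. For every vector $a$ and every closed set $\mathcal D=-\mathcal D$,
\[
\Pr(Y\in a+\mathcal D)\ge \exp\big(-\tfrac12(a-c)^T\Sigma^{-1}(a-c)\big)\sqrt{\frac{\det\Sigma'}{\det\Sigma}}\ \Pr(Z\in\mathcal D).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Gr\"unbaum's inequality \cite[Lemma 5.12]{LV}, and part (b) is \v Sid\'ak's inequality \cite{Sid}. For (c), average the density of $Y$ at $a+z$ and $a-z$, and use $\cosh\ge1$ and $z^T\Sigma^{-1}z\le z^T(\Sigma')^{-1}z$.
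\end{proof}

\section{An accuracy certificate from projected gradient steps}\label{sec:cert}
Let $F(x)=f(x)+\frac\eps2\|x\|^2$. Its Hessian is $\tH=H+\eps I$, with eigenvalues $\tl_i=\lambda_i+\eps$, and we write $\|x\|_{\tH}^2=x^T\tH x$. Let $\tilde x$ minimize $F$ over $\cS$. From $F(\tilde x)\le F(x^*)$ and $f(x^*)\le f(\tilde x)$ we get $\|\tilde x\|\le1$.

With a projected gradient step from any $\xi\in\R^n$, of any length $\eta>0$, we associate
\begin{equation}\label{step}
\begin{gathered}
p=\PS[\xi-\eta\nabla F(\xi)],\qquad r=\xi-p,\qquad d=(I+\eta\tH)r,\\
\psi(x)=\big(r/\eta-\nabla F(\xi)+\nabla F(x)\big)^T(p-x).
\end{gathered}
\end{equation}
The vector $d$ is the direction used by He \cite{He} and by Solodov and Tseng \cite{ST}.

\begin{lemma}\label{lem:psi}
We have $\psi(x)\ge\nabla F(x)^T(p-x)$ for $x\in\cS$. For all $x\in\R^n$,
\begin{equation}\label{ident}
d^T(\xi-x)=\|r\|^2+\eta\psi(x)+\eta\|\xi-x\|_{\tH}^2 .
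\end{equation}
\end{lemma}
\begin{proof}
The first claim is \eqref{proj} with $z=\xi-\eta\nabla F(\xi)$. The second follows by expanding $\eta\psi(x)=(r-\eta\tH(\xi-x))^T(\xi-x-r)$.
\end{proof}

Given finitely many steps, with points $p_i$ and functions $\psi_i$, let
\[
\cB=\{x:\|x\|\le2\},\qquad \Psi=\min_i\psi_i,\qquad \Gamma=\max_{x\in\cB}\Psi(x).
\]
The number $\Gamma$ can be computed without further projections. It is an accuracy certificate in the spirit of \cite{NOR}.

\begin{proposition}\label{prop:cert}
\begin{enumerate}
\item[(a)] We have $\Gamma\ge0$. If $c$ maximizes $\Psi$ over $\cB$, then $\|x-c\|_{\tH}^2\le\Gamma$ for all $x\in\cB$ with $\Psi(x)\ge0$.
\item[(b)] If one of the steps has $\xi=0$ and $\eta=1/\tl_1$, then $\Gamma\le4\tl_1$.
\item[(c)] If $\Gamma\le\eps/4$, the minimizer $\bar x$ of $F$ over the convex hull of the points $p_i$ satisfies $f(\bar x)-f(x^*)\le\eps$.
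\end{enumerate}
\end{proposition}
\begin{proof}
(a) Lemma~\ref{lem:psi} and the optimality of $\tilde x$ give $\Psi(\tilde x)\ge0$. The function $\Psi(x)+\|x\|_{\tH}^2$ is a minimum of affine functions, hence concave. Therefore $\Psi(x)\le\Psi(c)-\|x-c\|_{\tH}^2$ on $\cB$.

(b) For this step and $x\in\cB$, identity \eqref{ident} gives $\eta\psi(x)\le4\|r\|-\|r\|^2\le4$.

(c) By the minimax theorem, there are convex weights $\theta_i$ with $\sum_i\theta_i\psi_i\le\Gamma$ on $\cB$. Put $\bar p=\sum_i\theta_ip_i$, $u=\bar p-\tilde x$ and $s=1/\max\{2,\|u\|\}$. The point $x=\tilde x+su$ lies in $\cS\cap\cB$, so
\[
\Gamma\ge\nabla F(x)^T(\bar p-x)=(1-s)\big(\nabla F(\tilde x)^Tu+s\|u\|_{\tH}^2\big).
\]
If $\|u\|>2$, the right-hand side is at least $\eps\|u\|/2>\eps$, which is impossible. Hence $s=1/2$, and the right-hand side equals $\frac12(F(\bar p)-F(\tilde x))$. Thus $f(\bar x)\le F(\bar p)\le F(x^*)+\eps/2\le f(x^*)+\eps$.
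\end{proof}

\section{An optimal projected gradient method and its complexity bound}\label{sec:alg}
If $K=1$, then $\tH=\tl_1I$ and the step in Proposition~\ref{prop:cert}(b) returns $\tilde x$, so $N(H,\eps)=1$. In this section we assume $K\ge2$.

The method divides the bound on $\Gamma$ by four at each stage. Let $t_j=4^{-j}\tl_1$ for $j=0,\dots,J$, where $J$ is the first index with $t_J\le\eps/4$. Then $t_j>\eps/16$ for all $j$. The parameters of stage $j$ are
\begin{gather*}
m_j=\max\{t_j,\lambda_K/K^2\},\qquad k_j=\min\{k:\lambda_k\le k^2m_j\},\qquad \eta_j=\frac1{k_jm_j},\\
U_j=\{i:\ i<k_j\text{ or }i>n+1-k_j\},\qquad s_{j,i}=\frac{\sqrt{\eta_jt_j/2}}{1+\eta_j\tl_i}.
\end{gather*}
The set $U_j$ contains the coordinates treated as outliers. These sets increase with $j$, and we have $U_0=\emptyset$, $|U_j|\le2k_j$ and $k_j\le K$.

\begin{lemma}\label{lem:par}
The parameters satisfy:
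\begin{enumerate}
\item[(a)] $s_{j,i}^{-2}\le72k_j(\tl_i+t_j)/t_j$ for $i\notin U_j$;
\item[(b)] $s_{j+1,i}\ge s_{j,i}/4$ for all $i$;
\item[(c)] $\sum_{j=0}^Jk_j\le34\Phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $i\notin U_j$. Then $\tl_i\le k_j^2m_j+16m_j$, so $\eta_j\tl_i\le17k_j$. We also have $\tl_i+t_j\ge m_j$. This is clear if $m_j=t_j$. Otherwise $m_j=\lambda_K/K^2>0$, so $k_j=K$ and $\lambda_i\ge\lambda_{n+1-K}\ge m_j$. Consequently,
\[
s_{j,i}^{-2}\le\frac4{t_j}\Big(\frac1{\eta_j}+\eta_j\tl_i^2\Big)\le\frac4{t_j}(k_j+17k_j)(\tl_i+t_j).
\]

(b) From $m_j/4\le m_{j+1}\le m_j$ we get $k_j\le k_{j+1}\le2k_j$, and so $\eta_{j+1}/\eta_j\in[\frac12,4]$. In the expression $s_{j,i}=\sqrt{t_j/2}\,/(\eta_j^{-1/2}+\eta_j^{1/2}\tl_i)$, passing to $j+1$ halves the numerator and at most doubles the denominator.

(c) If $k<k_j$, then $k<K$ and $\eps/16<t_j<\lambda_k/k^2$. For a fixed $k$, this happens for at most $\log_+(64\lambda_k/(k^2\eps))$ indices $j$. That number is at most $\varphi_{\lfloor k/8\rfloor}$ for $k\ge8$, and at most $\varphi_1+\log64$ for $k<8$. Since $J+1\le4+\varphi_1$,
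\[
\sum_jk_j\le4+\varphi_1+7(\varphi_1+\log64)+8\sum_{k<K}\varphi_k\le34\Phi.\qedhere
\]
\end{proof}

The points $\xi$ are chosen as in the center of gravity method \cite{NY}, with volume replaced by a Gaussian measure. At stage $j$ we consider a Gaussian vector $X_j$, given by
\begin{equation}\label{X}
X_{j,i}\sim\mathcal N(c_{j,i},s_{j,i}^2)\quad(i\notin U_j),\qquad
X_{j,i}=2X_{j-1,i}-y_{j-1,i}\quad(i\in U_j).
\end{equation}
The variables of the first kind are independent, and we call them \emph{free}. The points $c_j$ and $y_j$ are specified in Algorithm~\ref{alg}. The extrapolation in \eqref{X} carries information on the outliers from one stage to the next, so that it need not be acquired again. Nothing is sampled, and the algorithm is deterministic.

\begin{algorithm}[htbp]
\caption{Projected gradient method with Gaussian centers}\label{alg}
\begin{algorithmic}[1]
\State Perform step \eqref{step} with $\xi=0$ and $\eta=1/\tl_1$; set $\Psi=\psi$
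\State Let $\cE$ be the sure event
\For{$j=0,\dots,J$}
\State Set $c_j=y_j=\arg\max_{\cB}\Psi$ and define $X_j$ by \eqref{X}
\While{$\max_{\cB}\Psi>t_j$}
\State Perform step \eqref{step} with $\xi=\mathbb E[X_j\mid\cE]$ and $\eta=\eta_j$
\State Set $\Psi=\min\{\Psi,\psi\}$
\If{$\max_{\cB}\Psi>t_j$}\Comment{the step produces a cut}
\State Set $\cE=\cE\cap\{d^T(\xi-X_j)\ge0\}$ and $y_j=\arg\max_{\cB}\Psi$
\EndIf
\EndWhile
\EndFor
\State\Return the minimizer of $F$ over the convex hull of all the points $p$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:up}
Algorithm~\ref{alg} returns a point $\bar x\in\cS$ with $f(\bar x)-f(x^*)\le\eps$ after at most $2000\sum_jk_j\le68000\,\Phi$ projections.
\end{proposition}
\begin{proof}
Fix any moment of the run. Let $j'$ be the current stage and $M$ the number of cuts made so far. Stack the free variables of stages $0,\dots,j'$ into a vector $Y\sim\mathcal N(c,\Sigma)$. Each $X_j$ is a nondegenerate Gaussian vector that depends affinely on $Y$, and $\cE$ is a polyhedron in the space of $Y$.

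For a step that produces a cut, $\psi$ is positive somewhere, so $d\ne0$ by \eqref{ident}. The cut passes through the mean of the log-concave law of $Y$ given the earlier cuts. By Lemma~\ref{lem:gauss}(a), it multiplies $\Pr(\cE)$ by a factor in $[1/\mathrm e,1-1/\mathrm e]$. Hence the conditional means are well defined and
\begin{equation}\label{mass-up}
\Pr(\cE)\le(1-1/\mathrm e)^M .
\end{equation}

We now bound $\Pr(\cE)$ from below. Set $a_{j'}=y_{j'}$ and $a_j=(y_j+a_{j+1})/2$ for $j<j'$. By Proposition~\ref{prop:cert}(a), every $\psi$ created before stage $l$ is nonnegative at $y_l$. Every $\psi$ that produced a cut at stage $j$ exceeds $t_j$ at $y_j$. Since these functions are concave, the point $a_j\in\cB$ has two properties.

First, every $\psi$ created before stage $j$ is nonnegative at $a_j$. Stage $j$ starts with $\Gamma\le4t_j$, and $\|a_j-c_j\|\le4$. Proposition~\ref{prop:cert}(a) then gives $\|a_j-c_j\|_{\tH}^2+t_j\|a_j-c_j\|^2\le20t_j$. By Lemma~\ref{lem:par}(a),
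\begin{equation}\label{maha}
\sum_{i\notin U_j}(a_{j,i}-c_{j,i})^2/s_{j,i}^2\le1440k_j .
\end{equation}
Second, $\psi(a_j)\ge t_j/2$ for every cut of stage $j$. By \eqref{ident},
\begin{equation}\label{depth}
d^T(\xi-a_j)\ge\|r\|^2+\eta_jt_j/2\ge\sqrt{2\eta_jt_j}\,\|r\|.
\end{equation}

Stack the entries $a_{j,i}$ with $i\notin U_j$ into a vector $a$. The relation $a_j=2a_{j-1}-y_{j-1}$ matches \eqref{X}. Thus, if $Y=a+Z$, then $X_j=a_j+Z_j$, where $Z_{j,i}$ is an entry of $Z$ for $i\notin U_j$, and $Z_{j,i}=2Z_{j-1,i}$ for $i\in U_j$. Let $\mathcal D$ be the symmetric set of those $Z$ for which
\begin{equation}\label{slab}
|d^TZ_j|\le\sqrt{2\eta_jt_j}\,\|r\|\quad\text{for every cut of every stage }j.
\end{equation}
By \eqref{depth}, $a+\mathcal D\subseteq\cE$.

Define a diagonal matrix $\Sigma'\preceq\Sigma$ as follows. For each $i\in U_{j'}$, let $l$ be the last stage with $i\notin U_l$, and divide the standard deviation of the free variable $(l,i)$ by $8^{j'-l}$. Then
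\[
\sqrt{\det\Sigma'/\det\Sigma}=8^{-\sum_{j\le j'}|U_j|}.
\]
Let $Z\sim\mathcal N(0,\Sigma')$. The coordinates of each $Z_j$ are independent, and $Z_{j,i}$ has standard deviation at most $s_{j,i}$. Indeed, for $i,l$ as above and $j\ge l$, Lemma~\ref{lem:par}(b) gives
\[
2^{j-l}8^{-(j'-l)}s_{l,i}\le4^{-(j-l)}s_{l,i}\le s_{j,i}.
\]
Hence $d^TZ_j$ has variance at most $\eta_jt_j\|r\|^2/2$. Each inequality in \eqref{slab} allows two standard deviations, and so holds with probability at least $0.95$. Lemma~\ref{lem:gauss}(b),(c) and \eqref{maha} yield
\[
\Pr(\cE)\ge0.95^M\exp\Big(-(720+2\log8)\sum_jk_j\Big).
\]
Since $\log(0.95/(1-1/\mathrm e))>0.4$, comparison with \eqref{mass-up} gives $M\le1813\sum_jk_j$.

Apart from the initial step, each stage has at most one step that produces no cut. The algorithm therefore stops within the stated number of projections, with $\Gamma\le\eps/4$. Proposition~\ref{prop:cert}(c) completes the proof.
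\end{proof}

\section{A lower bound for arbitrary projection methods}\label{sec:low}
We answer the queries of a given method first and construct $\cS$ afterwards, as in the resisting oracles of \cite{NY}. The difficulty is that $H$ is prescribed, so the number of queries may far exceed the dimension. Directions must then be used repeatedly, without contradicting earlier answers.

\subsection{Answering a query with a margin}
A \emph{record} is a pair $(p,g)$, meaning that the query $z=p+g$ received the answer $p$. Records $(p_i,g_i)$ are \emph{consistent} if $g_i^T(p_l-p_i)\le0$ for all $i,l$. Let $A$ and $B$ be positive definite diagonal matrices with $\|AB\|\le1$, to be chosen later.

\begin{definition}
A record $(p,g)$ has \emph{margin} $\rho>0$ at $x$ if, with $G=\nabla f(x)$ and for some $\gamma\ge0$,
\[
G^T(p-x)\ge\rho\|B(p-x)\|+\rho^2,\qquad
g^T(p-x)\ge\rho\|A(g+\gamma G)\|+\gamma\rho^2 .
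\]
\end{definition}

Such a record also has every smaller margin. We treat the output of a method as one more query, and append arbitrary queries when more are needed.

\begin{lemma}\label{lem:end}
Suppose that the queries and the output of a method have been answered consistently, and that all records have margin $\rho>\sqrt\eps$ at a point $x$ with $\|x\|\le1$. Then the method fails on a polytope satisfying Assumption~\ref{ass}.
\end{lemma}
\begin{proof}
Let $\cS$ be the convex hull of $x$ and all the points $p_i$. Consistency and $g_i^T(x-p_i)\le0$ show, by \eqref{proj}, that the answers are the true projections onto $\cS$. Since $\nabla f(x)^T(p_i-x)\ge\rho^2$, the point $x$ is optimal and $f(p_i)-f(x)>\eps$. A feasible output equals its own projection, so it is one of the $p_i$.
\end{proof}

The existence of suitable answers comes from a variant of the extension argument of Debrunner and Flor \cite{DF}.

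\begin{lemma}\label{lem:ext}
Let $z\in\R^n$, let $\mathcal Q$ be a nonempty convex set, and let $\mathcal L$ be a convex cone of affine functions containing $0$. Suppose that
\begin{equation}\label{ext}
4\ell(q)\le\|q+\nabla\ell-z\|^2\qquad\forall q\in\mathcal Q,\ \ell\in\mathcal L .
\end{equation}
Then some $p$ satisfies $\ell(p)\le0$ and $(z-p)^T(q-p)\le0$ for all $\ell\in\mathcal L$ and $q\in\mathcal Q$.
\end{lemma}
\begin{proof}
The functions $\chi_{q,\ell}(p)=(z-p)^T(q-p)+\ell(p)$ are strongly convex quadratics, and their family is closed under convex combinations. The minimum of $\chi_{q,\ell}$ is $\ell(q)-\frac14\|q+\nabla\ell-z\|^2\le0$. If the compact sets $\{\chi_{q,\ell}\le0\}$ had no common point, finitely many of them would have none. By the minimax theorem, a convex combination of the corresponding functions would be positive everywhere, a contradiction. Let $p$ be a common point. Taking $\ell=0$ gives the second claim, and multiplying $\ell$ by large constants gives the first.
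\end{proof}

When working at a point $x$ and a scale $\rho$, we use \emph{normalized coordinates}. We replace $p,z$ by $(p-x)/\rho,(z-x)/\rho$, and $g,G$ by $g/\rho,G/\rho$. The Hessian is unchanged, and the margin $h\rho$ becomes $h$. In these coordinates we consider a shifted version of the margin conditions:
\begin{equation}\label{shift}
(G+w)^Tp\ge h\|Bp\|+h^2,\qquad g^T(p-v)\ge h\|A\tilde g\|+\gamma h^2,\qquad \tilde g=g+\gamma G,\quad\gamma\ge0.
\end{equation}

\begin{lemma}\label{lem:ans}
Let $G^Tv=w^Tv=0$ and $\|Bv\|,\|Aw\|\le\frac12$. Let finitely many consistent records satisfy \eqref{shift} with values $h_i\ge1$, and put
\[
\sigma_i=(h_i-1)\|Bp_i\|,\qquad\sigma_i'=(h_i-1)\|A\tilde g_i\|.
\]
Given a query $z$, suppose that some $\alpha>0$ and $d\in\R^n$ satisfy $\|d\|^2\le2$ and
\begin{align*}
\|Ad\|&\le2\alpha, & d^T(v-z)&\ge21\alpha, & d^T(p_i-z)&\ge-4\alpha\sigma_i\quad\forall i,\\
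\|Bd\|&\le2/\alpha, & d^T(G+w)&\le-21/\alpha, & d^Tg_i&\ge-4\sigma_i'/\alpha\quad\forall i.
\end{align*}
Then $z$ has a consistent answer whose record satisfies \eqref{shift} with $h=1$.
\end{lemma}
\begin{proof}
Define
\begin{gather*}
\mathcal Q_0=\{v+Ay:\ \|y\|\le1,\ G^TAy\ge-1\},\\
\ell_i(q)=g_i^T(q-p_i),\qquad \ell^y(q)=1+(By-G-w)^Tq\quad(\|y\|\le1).
\end{gather*}
Let $\mathcal Q$ be the convex hull of $\mathcal Q_0$ and the $p_i$, and let $\mathcal L$ be the cone generated by all the $\ell_i$ and $\ell^y$. For $q_0=v+Ay'\in\mathcal Q_0$, the hypotheses give
\begin{gather*}
\ell^y(q_0)=1+y^TBv+y^TBAy'-G^TAy'-w^TAy'\le4,\\
\ell^y(p_i)\le-\sigma_i,\qquad \ell_i(q_0)\le-\sigma_i',\qquad \ell_i(p_l)\le0.
\end{gather*}
The bound on $\ell_i(q_0)$ uses $g_i^TAy'\le\|A\tilde g_i\|+\gamma_i$.

Any $q\in\mathcal Q$ is a convex combination $\omega q_0+\sum_i\omega_ip_i$, and any $\ell\in\mathcal L$ is a nonnegative combination $\theta\ell^y+\sum_i\theta_i\ell_i$. Hence
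\[
\ell(q)\le4\theta\omega-\theta\sum_i\omega_i\sigma_i-\omega\sum_i\theta_i\sigma_i' .
\]
To verify \eqref{ext} we may assume $\ell(q)>0$. Then $\sum_i\omega_i\sigma_i<4\omega$ and $\sum_i\theta_i\sigma_i'<4\theta$, so
\[
d^T(q-z)\ge(21-2-16)\alpha\omega=3\alpha\omega,\qquad d^T\nabla\ell\ge3\theta/\alpha .
\]
It follows that $\|q+\nabla\ell-z\|^2\ge\frac12(6\sqrt{\theta\omega})^2=18\theta\omega\ge4\ell(q)$.

Let $p$ be given by Lemma~\ref{lem:ext}, and put $g=z-p$. The new record is consistent with the old ones. The inequalities $\ell^y(p)\le0$ give the first condition in \eqref{shift}. The inequalities $g^T(q_0-p)\le0$ give the second, since
\[
g^T(p-v)\ge\max\{g^TAy:\|y\|\le1,\ G^TAy\ge-1\}=\min_{\gamma\ge0}\big(\|A(g+\gamma G)\|+\gamma\big)
\]
by Lagrangian duality, with $y=0$ as a Slater point.
\end{proof}

A first application accounts for the largest term of $\Phi$.

\begin{proposition}\label{prop:one}
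If $n\ge3$ and $\lambda_1\ge2\lambda_n$, then $N(H,\eps)+1\ge\varphi_1/11$.
\end{proposition}
\begin{proof}
The claim is trivial if $H=0$. Otherwise, dividing $f$ and $\eps$ by $\lambda_1$, assume $\lambda_1=1$. Take $A=B=I$ and $b=-21e_2$, where $e_i$ denotes a coordinate vector.

Suppose that all records have margin $160\rho$ at a point $x$ with $\|x\|\le1$, and let $z$ be the next query. Choose $s,s'$ so that
\[
u=e_1+e_n+se_2,\qquad d=e_n-\tfrac34e_1+s'e_2
\]
are orthogonal to $G=Hx+21e_2$. Then $|s|,|s'|\le\frac1{10}$, and therefore
\[
\|u\|\le\tfrac32,\qquad\|d\|^2\le2,\qquad d^Tu\ge\tfrac15,\qquad d^THu\le-\tfrac15 .
\]
Changing the signs of both $u$ and $d$ if necessary, we have $d^T(z-x)\le0$. Let $x'=x+105\rho u$ and $G'=\nabla f(x')$. Then $d^T(x'-z)\ge21\rho$ and $d^TG'\le-21\rho$.

Both $\|x'-x\|$ and $\|G'-G\|$ are at most $158\rho$, and $G^T(x'-x)=0$. Each record thus satisfies
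\begin{align*}
G'^T(p-x')&\ge2\rho\|p-x\|+(160^2-158^2)\rho^2\ge2\rho\|p-x'\|+4\rho^2,\\
g^T(p-x')&\ge2\rho\|g+\gamma G\|+160^2\gamma\rho^2\ge2\rho\|g+\gamma G'\|+4\gamma\rho^2 ,
\end{align*}
so it has margin $2\rho$ at $x'$. Normalize at $x'$ with scale $\rho$, and take $v=w=0$, $\alpha=1$ and $h_i=2$. Since $d^Tz\le0$ and $d^TG'\le0$, we have $d^T(p_i-z)\ge-\sqrt2\|p_i\|$ and $d^Tg_i\ge-\sqrt2\|\tilde g_i\|$. Lemma~\ref{lem:ans} provides an answer, after which all records have margin $\rho$ at $x'$.

Start from $x=0$ and use $\rho=160^{-T}$ at the $T$-th query. The total displacement is at most $158/159$. By Lemma~\ref{lem:end}, a successful method with $N$ projections must have $160^{-2(N+1)}\le\eps$, which proves the claim.
\end{proof}

\subsection{Reusing directions}
We now answer $k$ queries, rather than one, for each constant factor lost in the margin. New directions will be orthogonal to the recent records and only nearly orthogonal to the older ones. They are supplied by the next lemma, which is proved in the Appendix. From now on, $D=2^{13}$ and $Q=2^{18}$.

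\begin{lemma}\label{lem:bal}
Let $E$ be a Euclidean space of dimension $Dk$. Let finitely many vectors $a_i,a_i'\in E$ and numbers $h_i>0$ be given, with $\sum_ih_i^{-2}\le k$. In each round $s=1,\dots,k$, a subspace of $E$ of codimension at most $3k$ is revealed. One can choose a unit vector $d_s$ in this subspace, before the next is revealed, so that the sums $u_s=d_1+\dots+d_s$ satisfy, for all $i$,
\[
d_s^Tu_{s-1}=0,\qquad 21\,|a_i^Tu_s|\le h_i\|a_i\|,\qquad 84\sqrt k\,|a_i'^Td_s|\le h_i\|a_i'\|.
\]
\end{lemma}

Let $k\ge1$ be an integer and $\tau>0$. A \emph{$(k,\tau)$-block} is a pair of subspaces $E_-,E_+$, each spanned by $Dk$ coordinate vectors, with no coordinate in common. We require, with $\alpha=(Qk\tau)^{-1/2}$,
\begin{equation}\label{block}
\begin{aligned}
H&\preceq\tau I, & A&=\alpha I, & B&=\frac1{84\sqrt k\,\alpha}I &&\text{on }E_-,\\
H&\succeq(Qk)^2\tau I, & A&=\frac{\alpha}{84\sqrt k}I, & B&=\frac1\alpha I &&\text{on }E_+ .
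\end{aligned}
\end{equation}

\begin{lemma}\label{lem:phase}
Suppose that there is a $(k,\tau)$-block. Let consistent records have margins $2h_i\rho$ at $x$, where $h_i\ge2$ and $\sum_ih_i^{-2}\le k$. Then $k$ further queries can be answered consistently so that, for some $x'$ with
\[
\|x'-x\|\le22\rho/\sqrt{Q\tau},
\]
every record has margin $h_i\rho/2$ at $x'$. Here $h_i=1$ for the new records.
\end{lemma}
\begin{proof}
Normalize at $x$ with scale $\rho$. Let $\Pi_\pm$ be the orthogonal projectors onto $E_\pm$, and let $H_+$ be the restriction of $H$ to $E_+$. Using the old records, we run Lemma~\ref{lem:bal} in $E_-$ with $(a_i,a_i')=(\Pi_-\tilde g_i,\Pi_-p_i)$, and in $E_+$ with $(a_i,a_i')=(\Pi_+p_i,\Pi_+\tilde g_i)$.

When a query $z$ arrives, we ask that the new unit vectors $d_\pm\in E_\pm$ be orthogonal to $z$, to $G$, to $H_+^{-1}\Pi_+G$, and to both vectors of every new record. These are at most $2k+1\le3k$ conditions. Let $u_\pm$ be the sums of the vectors chosen so far, including $d_\pm$, and set
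\[
v=21\alpha u_-,\qquad w=21u_+/\alpha,\qquad d=d_--d_+ .
\]

We check the hypotheses of Lemma~\ref{lem:ans}. We have $G^Tv=w^Tv=0$, and $\|u_\pm\|\le\sqrt k$ gives $\|Bv\|,\|Aw\|\le\frac14$. Moreover,
\[
\|d\|^2=2,\quad\|Ad\|\le2\alpha,\quad\|Bd\|\le2/\alpha,\quad d^T(v-z)=21\alpha,\quad d^T(G+w)=-21/\alpha .
\]
By orthogonality, each new record retains \eqref{shift} with $h=1$ and has $d^T(p_i-z)=d^Tg_i=0$. For an old record, Lemma~\ref{lem:bal} and \eqref{block} give
\[
|w^Tp_i|\le h_i\|Bp_i\|,\qquad |g_i^Tv|=|\tilde g_i^Tv|\le h_i\|A\tilde g_i\| .
\]
Its margin $2h_i$ therefore implies \eqref{shift} with $h=h_i$. In the same way,
\[
|d^Tp_i|\le(h_i+1)\alpha\|Bp_i\|\le3\alpha\sigma_i,\qquad
|d^Tg_i|=|d^T\tilde g_i|\le(h_i+1)\|A\tilde g_i\|/\alpha\le3\sigma_i'/\alpha .
\]
Lemma~\ref{lem:ans} thus answers the query.

After $k$ queries, all records satisfy \eqref{shift} for the final $v,w$. It remains to realize these shifts by moving the point. Put $v'=H_+^{-1}w$, $w'=Hv$ and $x'=v+v'$, so that the gradient at $x'$ is $G'=G+w+w'$. By construction, $G^Tv'=0$. By \eqref{block},
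\[
\|B^{-1}w'\|\le84\cdot21\,k\alpha^2\tau=\frac{1764}Q<\frac1{100},\qquad
\|A^{-1}v'\|\le\frac{84\cdot21\,k}{\alpha^2(Qk)^2\tau}=\frac{1764}Q<\frac1{100}.
\]
It follows that $\|Bx'\|\le0.26$, $\|A(G'-G)\|\le0.26$ and $G'^Tx'=w'^Tv+w^Tv'\le0.005$. For each record, \eqref{shift} and $h\ge1$ now give
\begin{align*}
G'^T(p-x')&\ge(h-0.01)\|Bp\|+h^2-0.005\ge\tfrac h2\|B(p-x')\|+\tfrac{h^2}4,\\
g^T(p-x')&\ge(h-0.01)\|A\tilde g\|+\gamma h^2\ge\tfrac h2\|A(g+\gamma G')\|+\gamma\tfrac{h^2}4 .
\end{align*}
Finally, $\|x'\|\le21\alpha\sqrt k+\alpha/100\le22/\sqrt{Q\tau}$. Undoing the normalization proves the lemma.
\end{proof}

\begin{proposition}\label{prop:many}
For every $H$ and $\eps$, we have $N(H,\eps)\ge\frac1{18Q}\sum_{Q\le k<K}\varphi_k$.
\end{proposition}
\begin{proof}
For $j\ge0$ with $2^jQ<K$, let $\tau_j=\lambda_{2^jQ}/(2^jQ)^2$. Let $J$ now denote the largest such index with $\tau_J>\eps$. If there is none, the sum vanishes.

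For $j\le J$ and $k=2^j$, let $E_+$ be spanned by the vectors $e_i$, and $E_-$ by the vectors $e_{n+1-i}$, with $Dk<i\le2Dk$. All these coordinate sets are disjoint, since $2Dk\le Qk\le K-1\le n/2$. The eigenvalues on $E_+$ are at least $\lambda_{Qk}=(Qk)^2\tau_j$. Those on $E_-$ are at most $\lambda_{n+1-Qk}<\tau_j$, because $Qk<K$. Define $A,B$ by \eqref{block} on these subspaces, and as the identity on the remaining coordinates. We obtain a $(2^j,\tau_j)$-block for each $j\le J$.

Put $\tau_j'=2^{j-J}\tau_j$. Since $\tau_{j+1}\le\tau_j/4$, the sequence $\{\tau_j'\}$ decreases and $\tau_j/\eps\ge4^{J-j}$. Hence
\begin{equation}\label{tau}
\log(\tau_j'/\eps)\ge\tfrac12\log(\tau_j/\eps)=\tfrac12\varphi_{2^jQ}.
\end{equation}

Take $b=0$ and start from $x=0$, with no records. We run one phase for each integer $l\ge0$ with $64^l\eps\le\tau_0'$, in decreasing order of $l$. The phase applies Lemma~\ref{lem:phase} with $\rho=3\cdot8^l\sqrt\eps$, in the block of largest index $j$ for which $64^l\eps\le\tau_j'$. A record created $a$ phases earlier is given $h=2^a$.

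The lengths of the phases do not decrease, so the old records satisfy $\sum_ih_i^{-2}\le2^j\sum_{a\ge1}4^{-a}\le2^j$. The margin $h\rho/2$ obtained at the end of a phase equals $2(2h)(\rho/8)$, which is what the next phase requires. Thus the lemma applies throughout, and the final margins are at least $\frac32\sqrt\eps$.

The scales used in block $j$ are at most $3\sqrt{\tau_j'}$ and have ratio $1/8$. The total displacement is therefore at most
\[
\frac{22}{\sqrt Q}\cdot3\cdot\frac87\sum_{j\le J}2^{(j-J)/2}<1 .
\]
By Lemma~\ref{lem:end}, $N(H,\eps)$ is at least the total number $T$ of queries answered. By \eqref{tau}, at least $\log_{64}(\tau_j'/\eps)\ge\varphi_{2^jQ}/9$ phases use a block of index $j$ or more. Since $2^{j'}\ge\frac12\sum_{j\le j'}2^j$,
\[
T\ge\frac1{18}\sum_{j=0}^J2^j\varphi_{2^jQ}\ge\frac1{18Q}\sum_{Q\le k<K}\varphi_k .
\]
The last step uses that $\{\varphi_k\}$ is nonincreasing and vanishes for $2^{J+1}Q\le k<K$.
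\end{proof}

\section{The complexity of a given Hessian}\label{sec:main}
We can now combine the upper and lower bounds.

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ with the following property. For every symmetric $H\succeq0$ and every $\eps>0$, we have $N(H,\eps)\le C\Phi$. If $n\ge3$ and $\lambda_1\ge2\lambda_n$, we also have $N(H,\eps)\ge c\Phi$.
\end{theorem}
\begin{proof}
The upper bound was proved in Section~\ref{sec:alg}. With $N=N(H,\eps)\ge1$, Propositions~\ref{prop:one} and~\ref{prop:many} give
\[
\Phi\le1+Q\varphi_1+\sum_{Q\le k<K}\varphi_k\le1+11Q(N+1)+18QN\le41QN.\qedhere
\]
\end{proof}

\begin{remark}
The restrictions on $n$ and $\lambda_1/\lambda_n$ enter only through Proposition~\ref{prop:one}. The condition number must be kept away from $1$, because the contraction factor $(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$ of the projected gradient method tends to zero there.
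\end{remark}

The next corollary treats outliers, decay and clusters in turn.

\begin{corollary}
Let $n\ge3$ and $\lambda_1\ge2\lambda_n$.
\begin{enumerate}
\item[(a)] If $H\succ0$, then for all sufficiently small $\eps$,
\[
N(H,\eps)\asymp\min_k\Big\{k+\sqrt{\lambda_k/\lambda_{n+1-k}}\Big\}\,\log(1/\eps).
\]
\item[(b)] If $\lambda_k\le Lk^{-\beta}$ for all $k$, with $\beta\ge0$, then $N(H,\eps)\le C\big(1+(2+\beta)(L/\eps)^{1/(2+\beta)}\big)$. One can always take $\beta=1$ and $L=\operatorname{tr}H$.
\item[(c)] Let $H$ have only the eigenvalues $L>\mu>0$, each of multiplicity at least $\sqrt{L/\mu}$. Then $N(H,\eps)\asymp\sqrt{L/\mu}\,\log(\mu/\eps)$ for $\eps\le\mu/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Put $\kappa_k=\lambda_k/\lambda_{n+1-k}$. This sequence is nonincreasing, so $K\le\max\{k,\lceil\sqrt{\kappa_k}\rceil\}\le k+\sqrt{\kappa_k}$ for every $k$. Also $K+\sqrt{\kappa_K}\le2K$. It remains to note that $K\ge2$ and that $\Phi/\log(1/\eps)\to K-1$ as $\eps\to0$.

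(b) Use $\sum_{k\ge1}\log_+(M/k)\le\int_0^M\log(M/s)\,ds=M$, with $M=(L/\eps)^{1/(2+\beta)}$.

(c) Here $K=\lceil\sqrt{L/\mu}\rceil$, and $\varphi_k=\log(\mu/\eps)+2\log(\sqrt{L/\mu}/k)$ for $k<K$. The second terms are nonnegative and sum to at most $2\sqrt{L/\mu}$.
\end{proof}

In case (c), conjugate gradients solve the unconstrained problem in two steps. With constraints, no method improves on the order of the accelerated projected gradient method. The second difference matrix $\operatorname{tridiag}(-1,2,-1)$ of order $n$ behaves differently. There $\lambda_{n+1-k}\asymp k^2/n^2$, so by (a) the optimal number of projections per digit is of order $\sqrt n$. The bounds of accelerated methods and of the center of gravity method are both of order $n$.

The upper bound also applies locally to smooth, possibly nonconvex objectives, when second derivatives are available.

\begin{corollary}
Let $x^*$ be a stationary point over $\cS$ of a function $f$ whose Hessian is Lipschitz continuous near $x^*$, and let $H=\nabla^2f(x^*)\succ0$. There is $R_0>0$ such that, given $x_0$ within distance $R_0$ of $x^*$ and $0<\delta<R_0$, a feasible point within distance $\delta$ of $x^*$ can be found with $\mathcal O(K\log(1/\delta))$ projections. The implied constant is absolute.
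\end{corollary}
\begin{proof}
Let $R_{l+1}=R_l^{3/2}$, with $R_0$ small, and suppose that $\|x_l-x^*\|\le R_l$. The eigenvalues of $\nabla^2f(x_l)$ are within a factor $2$ of those of $H$, so its index $K$ is at most twice that of $H$. Let $\hat x$ minimize over $\cS$ the second-order Taylor model at $x_l$. Adding the optimality conditions of $\hat x$ and $x^*$ gives $\|\hat x-x^*\|\le C_fR_l^2$, where $C_f$ depends only on $f$ and $x^*$. In particular, $\|\hat x-x_l\|\le2R_l$.

Apply Theorem~\ref{thm} to the model, with $R=2R_l$ and $\eps=R_l^2$. By strong convexity, the output $x_{l+1}$ is within $C_f'R_l^2$ of $\hat x$. For $R_0$ small, it is thus within $R_{l+1}$ of $x^*$, at a cost of $\mathcal O(K\log(1/R_l))$ projections. These costs grow geometrically, and summing them until $R_{l+1}\le\delta$ proves the claim.
\end{proof}

\section{Conclusions}\label{sec:conc}
We determined, up to absolute constants, the number of Euclidean projections needed to minimize a given convex quadratic over an unknown convex set. Each outlying eigenvalue, at either end of the spectrum, costs at most a constant number of projections per digit. The rest of the spectrum costs the square root of its condition number, and the best split between the two is optimal at high accuracy.

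The result has clear limits. It counts projections only: Algorithm~\ref{alg} uses the eigenvectors of $H$ and exact Gaussian means over polyhedra, its constants are large, and we have not tested it numerically. The lower bound covers deterministic methods on a worst-case set, so a particular set such as a box may be easier. It remains open whether randomization helps, and whether \eqref{main} can be attained by a method that, like that of \cite{LLLSS}, stores only a few vectors.

\section*{Appendix: Proof of Lemma~\ref{lem:bal}}
The proof combines two devices from discrepancy theory: an extreme point argument \cite{BF} and the removal of large eigendirections \cite{LRR}.

Omit the conditions that involve zero vectors, and normalize the remaining $a_i,a_i'$ to unit length. The matrix
\[
M=\sum_ih_i^{-2}\big(21^2a_ia_i^T+84^2a_i'a_i'^T\big)
\]
has trace at most $7497k$. Hence the span $V$ of its eigenvectors with eigenvalue at most $1$ has dimension at least $(D-7497)k=695k$. We choose all the vectors $d_s$ in $V$.

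In round $s$, let $V_s$ be the intersection of $V$, the revealed subspace and $u_{s-1}^\perp$, where $u_0=0$. Then $\dim V_s>2k$. Consider the set of all $d\in V_s$ such that
\[
\|d\|\le1,\qquad 21\,|a_i^T(u_{s-1}+d)|\le h_i,\qquad 84\sqrt k\,|a_i'^Td|\le h_i\qquad\forall i.
\]
This set is compact and convex, and by induction it contains $0$. Let $d$ be an extreme point and put $u=u_{s-1}+d$.

Each active inequality involving $a_i$ contributes $1$ to $u^TMu\le\|u\|^2\le k$. Each active inequality involving $a_i'$ contributes $1/k$ to $d^TMd\le1$. So at most $2k$ of these inequalities are active, and some nonzero vector of $V_s$ is orthogonal to all the corresponding $a_i$ and $a_i'$. If $\|d\|<1$, we could move $d$ slightly in both directions along that vector without leaving the set, contradicting extremality. Hence $\|d\|=1$, and we take $d_s=d$.\qed

\end{document}
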